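# Decentralized Stability Certificates in Lossless Droop-Controlled Grids: A Short Proof and the Equality Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chatterjee, Geng, Pates and Mallada recently gave a line-by-line stability test for inverters with filtered droop control, joined by lossless quasi-stationary lines with phase differences below $90^\circ$. The test divides each inverse voltage droop gain into nonnegative shares, one per incident line. Its proof uses a loop transformation, a passivity theorem and a final-value argument. We give an elementary proof consisting of a sum of three squares, one inequality on the right half-plane, and an evaluation at the origin. The proof also settles the equality case, where the printed statement needs a correction. A network that passes the test is internally stable unless some connected component has equality on every line and meets an explicit compatibility condition. In that case the closed loop has a simple pole at the origin.

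## I. Introduction

Grids with many inverter-based resources (IBRs) have experienced oscillations caused by interactions between controllers and the network [1]. Repeating a full eigenvalue study for every dispatch is costly, so it is useful to have stability conditions that can be checked one component at a time.

Several such decentralized certificates are available [2]–[4]. That of Wang et al. [5, Theorem 2] treats droop-controlled inverters on lossless, quasi-stationary lines, and keeps line loading and reactive power mismatch explicit. Its proof shifts the feedback loop and shows that each shifted line is passive, using a congruence and a Schur complement. It then applies a passivity theorem and returns to the original loop through two further lemmas.

In this paper we prove the certificate directly. The quantity tested on a line turns out to be a coefficient in an expression of that line's quadratic form as a sum of three squares. One inequality then excludes every closed right-half-plane pole except possibly the origin, and the same three squares decide whether the origin is a pole. No stability theorem is invoked.

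This last step shows that the certificate as printed, with non-strict inequalities, fails in one degenerate situation, which already occurs with two buses. Under the hypotheses of [5] (positive line cosines and, as required in its proof, nonnegative shares), we characterize that situation exactly and prove internal stability in every other case. In a connected network, one strict inequality is enough.

Several ingredients come from earlier work. The model, the certificate and the division of the droop gains among lines are from [5]. Moving the voltage droop term to the network side also appears in [4] and [6], and energy-based conditions for this inverter model appear in [7]. Our half-plane inequality is the classical quadratic-form argument for damped vibrating systems; see [8].

The closest argument is that of Bačić et al. [9], who use the matrices called $H$ and $sZ(s)$ below. For a larger class of devices, they show that stability modulo a uniform phase shift is equivalent to positive definiteness of $H$ on the complement of that shift. They also observe that any further kernel vector is a hidden mode, and they obtain the $1/\cos\theta_{ij}$ term in (9). Their proof counts zeros of a deflated determinant along a homotopy and eliminates the angles by a constrained minimization involving the cycles of the graph. Our proof needs neither step, and it treats all four closed-loop transfer matrices explicitly.

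Section II fixes the notion of stability, and Section III recalls the model. Section IV states and proves the certificate. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Internal Feedback Stability

The negative feedback loop of two square, proper, real-rational matrices $G$ and $N$ has the closed-loop matrix

$$
G\#N:=\begin{bmatrix}(I+GN)^{-1}G&-(I+GN)^{-1}GN\\ N(I+GN)^{-1}G&N(I+GN)^{-1}\end{bmatrix}.
$$

**Definition 1** (Internal Feedback Stability [5]). The loop is *internally stable* if $G\#N$ has no pole with $\Re s\ge0$.

By the order of a pole of a matrix we mean its largest order among the entries.

### B. Reduction to One Block

**Lemma 1.** *Let $N$ be proper, and let $G$ be strictly proper with polynomial inverse. Then $G\#N$ is proper and has the same poles, with the same orders, as $T:=(G^{-1}+N)^{-1}$.*

*Proof.* Since $I+GN\to I$ as $s\to\infty$, the loop is well defined and proper. From $T(G^{-1}+N)=(G^{-1}+N)T=I$ we get

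$$
G\#N=\begin{bmatrix}T&TG^{-1}-I\\ I-G^{-1}T&G^{-1}-G^{-1}TG^{-1}\end{bmatrix}.
$$

Polynomial factors neither create poles nor raise their order. ∎

## III. Network Model

We use the model of [5], with $n$ buses and line set $E$. The graph need not be connected.

### A. Inverter-Based Resource (IBR) Model

Inverter $i$ maps $(-\Delta P_i,-\Delta Q_i)$ to $(\Delta\omega_i,\Delta\ln|v_i|)$ through

$$
G_i(s)=\operatorname{diag}\left(\frac{k_{p,i}}{\tau_{\omega,i}s+1},\ \frac{k_{q,i}}{\tau_{v,i}s+1}\right), \tag{1}
$$

where all four parameters are positive. The matrix $G:=\operatorname{blkdiag}(G_1,\dots,G_n)$ is strictly proper and has a polynomial inverse.

### B. Line Model

A lossless line $e=\{i,j\}$ has susceptance $b_e>0$. At the operating point it has end voltages $|v_i|,|v_j|>0$ and phase difference $\theta_{ij}=\theta_i-\theta_j$. The reactive power entering it at bus $i$ is

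$$
Q_{ij}=b_e\left(|v_i|^2-|v_i||v_j|\cos\theta_{ij}\right). \tag{2}
$$

Put $w_e:=b_e|v_i||v_j|$. When the line is understood, write $c=\cos\theta_{ij}$, $\sigma=\sin\theta_{ij}$ and $\rho=|v_i|/|v_j|$. The line maps $(\Delta\omega_i,\Delta\ln|v_i|,\Delta\omega_j,\Delta\ln|v_j|)$ to $(\Delta P_{ij},\Delta Q_{ij},\Delta P_{ji},\Delta Q_{ji})$ through $N_e(s)=J_e\operatorname{diag}(1/s,1,1/s,1)$, where $J_e$ is the symmetric matrix

$$
J_e=w_e\begin{bmatrix}
c&\sigma&-c&\sigma\\
\sigma&2\rho-c&-\sigma&-c\\
-c&-\sigma&c&-\sigma\\
\sigma&-c&-\sigma&2\rho^{-1}-c
\end{bmatrix}. \tag{3}
$$

### C. Interconnection Model

Let $M_e^\top$ select the four coordinates of buses $i$ and $j$ from a vector in $\mathbb R^{2n}$. With $M=[M_e]_{e\in E}$ and $N_E=\operatorname{blkdiag}(N_e)$, the network seen from the buses is

$$
N:=MN_EM^\top=J\operatorname{diag}(1/s,1,\dots,1/s,1),\qquad J:=\sum_{e\in E}M_eJ_eM_e^\top. \tag{4}
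$$

The interconnection $G\#_MN_E$ is the loop $G\#N$, with external inputs entering at the buses.

## IV. Decentralized Stability Certificate

### A. Main Result

Assign each line a *share* $d_e$, and put $\bar d_e:=d_e/w_e$. The quantity tested in [5] is the *margin*

$$
\mu_e:=\left(2\bar d_e-\frac{2}{\cos\theta_{ij}}\right)\sqrt{\left(\frac{Q_{ij}-Q_{ji}}{w_e}\right)^2+4}\;+\;\bar d_e^{\,2}-\frac{2\bar d_e}{\cos\theta_{ij}}+4. \tag{5}
$$

To the two ends of the line we attach the numbers $a_{ij}:=2\rho+\bar d_e$ and $a_{ji}:=2\rho^{-1}+\bar d_e$.

**Definition 2** (Critical Component). A connected component is *critical* if its buses can be assigned numbers $u_i>0$ and $\phi_i\in\mathbb R$ such that every one of its lines satisfies

$$
\mu_e=0,\qquad a_{ij}u_i=a_{ji}u_j,\qquad \phi_i-\phi_j=-(u_i+u_j)\tan\theta_{ij}. \tag{6}
$$

**Theorem 1** (Decentralized Stability Certificate). *In the model (1)–(4), suppose that*

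$$
\cos\theta_{ij}>0,\quad d_e\ge0,\quad \mu_e\ge0\ \text{ on every line},\qquad \sum_{e:\,i\in e}d_e=\frac1{k_{q,i}}\ \text{ at every bus}.
$$

*Then $G\#_MN_E$ is internally stable if and only if no component is critical. In particular, it is internally stable if each component has a line with $\mu_e>0$. If some component is critical, the only pole with $\Re s\ge0$ is a simple pole at the origin.*

**Remark 1.** These are the hypotheses of [5, Theorem 2], with the condition $d_e\ge0$ taken from its proof. That theorem asserts internal stability without excluding critical components. Theorem 1 proves the assertion in every case in which it is true. Section V shows that critical components occur and that the sign condition cannot simply be omitted.

### B. Proof of Main Theorem

*1) Notation setup.* By (2), $(Q_{ij}-Q_{ji})/w_e=\rho-\rho^{-1}$, so the square root in (5) equals $\rho+\rho^{-1}$. Hence

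$$
\mu_e=a_{ij}a_{ji}-\frac{a_{ij}+a_{ji}}{c}, \tag{7}
$$

and $a_{ij},a_{ji}>0$ because $d_e\ge0$.

Let $A$, $B$ and $K$ be the diagonal matrices whose blocks at bus $i$ are

$$
A_i=\operatorname{diag}\left(\frac{\tau_{\omega,i}}{k_{p,i}},0\right),\quad
B_i=\operatorname{diag}\left(\frac1{k_{p,i}},\frac{\tau_{v,i}}{k_{q,i}}\right),\quad
K_i=\operatorname{diag}\left(0,\frac1{k_{q,i}}\right),
$$

and set $H:=J+K$. By (1) and (4),

$$
G^{-1}+N=Z(s)\operatorname{diag}(1,s,\dots,1,s),\qquad Z(s):=sA+B+\frac1sH. \tag{8}
$$

*2) Three squares per line.* Let $x=(\phi_1,u_1,\dots,\phi_n,u_n)\in\mathbb R^{2n}$, and call the $u_i$ its voltage entries. The shares at bus $i$ sum to $1/k_{q,i}$, so $x^\top Kx=\sum_e d_e(u_i^2+u_j^2)$. With (3), this gives $x^\top Hx=\sum_e w_eh_e$, where

$$
\begin{aligned}
h_e&=c(\phi_i-\phi_j)^2+2\sigma(\phi_i-\phi_j)(u_i+u_j)-c(u_i+u_j)^2+a_{ij}u_i^2+a_{ji}u_j^2\\
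&=c\bigl(\phi_i-\phi_j+(u_i+u_j)\tan\theta_{ij}\bigr)^2+a_{ij}u_i^2+a_{ji}u_j^2-\frac{(u_i+u_j)^2}{c}\\
&=c\bigl(\phi_i-\phi_j+(u_i+u_j)\tan\theta_{ij}\bigr)^2+\frac{(a_{ij}u_i-a_{ji}u_j)^2}{a_{ij}+a_{ji}}+\frac{\mu_e(u_i+u_j)^2}{a_{ij}+a_{ji}}.
\end{aligned}\tag{9}
$$

The second equality uses $c^2+\sigma^2=1$, and the third uses (7). Thus $H\succeq0$, and $x\in\ker H$ exactly when the last three terms vanish on every line.

Suppose $x\in\ker H$ has a nonzero voltage entry, which we may take to be positive. The second square makes $u_i>0$ throughout that component, and the other two then give the rest of (6). Conversely, a solution of (6) extended by zero lies in $\ker H$. Therefore

$$
\text{every vector in }\ker H\text{ has zero voltage entries}\iff\text{no component is critical}. \tag{10}
$$

*3) A bound on the right half-plane.* Let $\beta>0$ be the smallest diagonal entry of $B$. For $\Re s>0$ and $z\in\mathbb C^{2n}$,

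$$
\|z\|\,\|Z(s)z\|\ \ge\ \Re\bigl(z^*Z(s)z\bigr)=\Re(s)\,z^*Az+z^*Bz+\Re(1/s)\,z^*Hz\ \ge\ \beta\|z\|^2.
$$

So $Y:=Z^{-1}$ exists and has norm at most $1/\beta$ on the open right half-plane. A rational function tends to infinity at each of its poles, so $Y$ has no pole with $\Re s\ge0$.

*4) Concluding internal stability.* By Lemma 1 and (8), the closed-loop poles are those of

$$
T=\operatorname{diag}(1,1/s,\dots,1,1/s)\,Y(s).
$$

The only possible pole with $\Re s\ge0$ is therefore a simple one at the origin. It is absent exactly when the voltage rows of $Y(0)$ vanish.

The columns of $Y(0)$ span $\ker H$. Indeed, setting $s=0$ in $(s^2A+sB+H)Y(s)=sI$ gives $HY(0)=0$. Conversely, if $Hx=0$, then $x=Y(s)Z(s)x=Y(s)(sA+B)x$, and so $x=Y(0)Bx$.

By (10), the voltage rows of $Y(0)$ vanish if and only if no component is critical. ∎

**Remark 2.** In the stable case the individual line flows are stable outputs too. Their transfer matrices from the two inputs are $N_EM^\top T$ and $N_EM^\top TG^{-1}$, and $N_eM_e^\top T=J_eM_e^\top Y(s)/s$. By (9) and (10), each column of $Y(0)$ has $u_i=u_j=0$ and $\phi_i=\phi_j$ on every line. Hence $J_eM_e^\top Y(0)=0$, and there is no pole at the origin.

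## V. Numerical Examples

For $d_e\ge0$ and $\cos\theta_{ij}>0$, identity (7) turns the test $\mu_e\ge0$ into

$$
\frac1{a_{ij}}+\frac1{a_{ji}}\le\cos\theta_{ij}. \tag{11}
$$

*A positive margin.* The two-bus example of [5] has $|v_1|=1.0218$, $|v_2|=0.9919$, $b_e=10$ and $d_e=1/0.3$. Then $a_{12}\approx2.389$ and $a_{21}\approx2.270$. The left side of (11) is about $0.859$, below $\cos\theta_{12}\approx0.919$, so the loop is internally stable.

The remaining examples have $b_e=|v_i|=1$ throughout.

*A critical line.* Take two buses with $\theta_{12}=\pi/3$, $k_{q,i}=1/2$ and $k_{p,i}=\tau_{\omega,i}=\tau_{v,i}=1$. Then $d_e=2$ and $\mu_e=0$, so all hypotheses of [5, Theorem 2] hold. Add the same signal $r$ to the reactive power input of both inverters. The response has angle deviations $(\phi,-\phi)$ and logarithmic voltage deviations $(u,u)$, where

$$
(s^2+s+1)\phi+\sqrt3\,u=0,\qquad \sqrt3\,\phi+(2s+3)u=r.
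$$

Thus

$$
u=\frac{s^2+s+1}{s\,(2s^2+5s+5)}\,r,
$$

and the loop is not internally stable. The step of [5] that fails is the limit in its Appendix C, according to which the voltage rows of $Y(0)$ always vanish. That computation drops terms of order $s$ while retaining a term $sI$ beside them. More generally, every tree with all margins zero is critical, since (6) can be solved outward from a root.

*A stable network with all margins zero.* Take a triangle with $\theta_{12}=\theta_{23}=\pi/6$ and $\theta_{31}=-\pi/3$. Set $d_e=2/\cos\theta_{ij}-2>0$, and let these shares define the gains $k_{q,i}$. Then $a_{ij}=a_{ji}=2/\cos\theta_{ij}$ and $\mu_e=0$ on each line. Condition (6) would force the $u_i$ to be equal and the tangents to sum to zero around the triangle. Their sum is $2/\sqrt3-\sqrt3\ne0$, so the loop is internally stable. Merely making the inequalities of [5] strict would lose this case.

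*Negative shares.* Take a four-cycle with bus angles $0,\pi/3,0,\pi/3$, gains $k_{q,i}=1$ and shares $4,-3,4,-3$. The shares have the required sums, and $\mu_e=d_e^2-4>0$ on every line. However, for $u_i\equiv1$ and $\phi=(0,-2\sqrt3,0,-2\sqrt3)$, the second line of (9) gives $x^\top Hx=-12$. For real $s>0$, the symmetric matrix $Z(s)$ therefore has a negative eigenvalue when $s$ is small, and it is positive definite when $s$ is large. It is singular at some $s>0$, which is then a pole of $T$.

## VI. Conclusion

For filtered droop inverters on lossless quasi-stationary lines with positive cosines, the certificate of [5] with nonnegative shares follows from identity (9) and one half-plane bound. A network that passes the test is internally stable exactly when it has no critical component. As in [5], the frequency droop gains and the filter time constants may take any positive values.

## VII. AI Usage Disclosure

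The proof and the text of this paper were produced by an AI system. The model and the certificate are due to the authors of [5].
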